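# Tight Complexity Bounds for Nonconvex-Quadratic Bilevel Optimization on Hypercubes with Stochastic First-Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji's stochastic lower bound for bilevel optimization uses a quadratic lower level, puts all the noise in its gradient, and confines a zero-respecting algorithm to two hypercubes. We determine how the cost of this noise depends on the width of the cubes, and whether the zero-respecting restriction matters. For cubes of fixed width and polynomially large dimension, the optimal complexity of finding an $\epsilon$-stationary point is $\widetilde\Theta(\epsilon^{-8/3})$. The bounds also match in the width, condition number, variance and initial gap. For zero-respecting algorithms the optimal complexity is $\widetilde\Theta(\epsilon^{-3})$, so this entire class is polynomially suboptimal. The speedup comes from a result in linear algebra: a single pool of probes from the cube denoises all later, adaptively chosen products with a symmetric matrix. On Ji's small cubes, our construction raises the zero-respecting lower bound from $\kappa^{5/2}\epsilon^{-4}$, since improved to $\kappa^{9/2}\epsilon^{-4}$, to $\kappa^{6}\epsilon^{-4}$.

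## 1 Introduction

We consider the bilevel problem
$$
\min_{x\in\mathcal X}H(x):=f(x;y^*(x))\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathcal Y}g(x;y).\tag{1}
$$
Here $f$ is smooth and possibly nonconvex, $g$ is quadratic and strongly convex in $y$ with condition number $\kappa$, and $\mathcal X,\mathcal Y$ are hypercubes. Gradients of $f$ are exact, while gradients of $g$ have variance at most $\sigma^2$.

Ji (2026) proves an $\Omega(\kappa^{5/2}\epsilon^{-4})$ lower bound for zero-respecting algorithms on an instance of this form. The cubes, whose widths are proportional to $\epsilon$, enter that proof to keep the variance bounded. Some such restriction is essential. On the whole space, the difference of noisy gradients at $tz$ and $-tz$, divided by $2t$, gives $\nabla^2g\,z$ with vanishing error as $t\to\infty$.

A cube limits this amplification unevenly. Its radius is $R$ along an axis and $R\sqrt d$ along a diagonal, and a zero-respecting algorithm cannot use a diagonal whose coordinates it has not discovered. The usual reduction from general to zero-respecting algorithms rotates the instance, which does not preserve a cube. We therefore ask: *what does lower-level noise cost on a cube of a given width, and can an algorithm pay less by querying undiscovered coordinates?* Our answers follow.

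- **General algorithms.** Fix the problem parameters, with $R$ the half-width of $\mathcal X$. In dimension bounded by a sufficiently large power of $1/\epsilon$, the optimal complexity over all randomized algorithms is
$$
\widetilde\Theta\Big(\frac{\kappa^4L_f^2\sigma^2}{L_g^2}\Big(\frac{\Delta}{R}\Big)^{2/3}\epsilon^{-8/3}\Big).\tag{2}
$$
The upper bound depends polylogarithmically on the dimension. Some dependence is necessary, since in exponentially large dimension every algorithm needs $\Omega(\epsilon^{-3})$ calls.

- **Zero-respecting algorithms.** Their optimal complexity is $\widetilde\Theta(\epsilon^{-3})$, and the lower bound already holds in dimension $O(1/\epsilon)$. On cubes of width proportional to $\epsilon$, the same construction gives $\Omega(\kappa^6\epsilon^{-4})$.

- **Implications.** A zero-chain lower bound on a cube can overstate the true complexity by a power of $\epsilon$. The reason is Proposition 1, which shows that noise in Hessian–vector products needs to be averaged out only once.

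## 2 Related Works

**Upper bound analysis.** For general unconstrained lower levels, the optimal stochastic rate is $\epsilon^{-6}$ (Kwon et al., 2024; Gu et al., 2026; Zhang et al., 2026). Under order-$p$ smoothness it is $\epsilon^{-4-2/p}$ (Pan and Yang, 2026). Specialized to quadratic $g$ and exact $\nabla f$, the sharpest of these guarantees (Zhang et al., 2026, Theorem 3.2) remains of order $\epsilon^{-4}$. Our anchor points follow variance reduction (Johnson and Zhang, 2013; Fang et al., 2018) and the displacement-based refreshes of Zhang et al. The dyadic anchors in Proposition 2 follow Carmon et al. (2024).

**Lower bound analysis.** We build on the chains of Carmon et al. (2020) and Arjevani et al. (2023). Li et al. (2021) used hypercubes for min-max problems. The closest works are Ji (2026) and its successor, Chen, Ji and Zhang (2026), which obtains $\Omega(\kappa^{9/2}\epsilon^{-4})$ for zero-respecting algorithms. The larger lower bounds cited above use nonquadratic lower levels. Conditioning a random matrix on adaptive products is a standard technique (e.g., Simchowitz et al., 2018). Hannah et al. (2018) gain a logarithmic factor in finite-sum optimization by violating the span assumption.

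**Redundant representations.** Lemma 1 is a version of the representations of Kashin (1977); see also Garnaev and Gluskin (1984) and Lyubarskii and Vershynin (2010). Feldman et al. (2017) apply them to mean estimation. Reusing randomness for adaptive queries is unsafe in general (Hardt and Woodruff, 2013). Our recursion over noise subspaces uses the symmetry of the Hessian to make it safe.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal P$ for Euclidean projection. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or the largest absolute row sum of a matrix. The notation $\widetilde O$ hides powers of logarithms of the dimension, the inverse failure probability and the parameter ratios.

### 3.1 Function Class

**Definition 1.** Let $\kappa=L_g/\mu\ge2$, $\mathcal X=[-R,R]^m$, $\mathcal Y=[-\kappa R,\kappa R]^n$ and $d=m+n$. The class $\mathcal Q(L_f,L_g,\mu,C,\Delta,R)$ consists of the pairs $\{f,g\}$ with the following properties.

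1. On $\mathcal X\times\mathcal Y$, $f$ is $L_f$-smooth and $\|\nabla_yf\|\le C$.
2. The function $g$ is quadratic, $\|\nabla^2g\|\le L_g$, and $\nabla_yg=By-Jx+g_0$ with $B\succeq\mu I$.
3. The unconstrained minimizer $y^*(x)=B^{-1}(Jx-g_0)$ lies in $\mathcal Y$ for every $x\in\mathcal X$.
4. $H(0)-\min_{\mathcal X}H\le\Delta$.

As in Ji (2026), the lower constraint is inactive, and the ratio of the widths reflects the gain of $y^*$, which is at most $\kappa$. We have
$$\nabla H=\nabla_xf+J^\top B^{-1}\nabla_yf,$$
so $H$ is $L_h$-smooth with $L_h=2\kappa^2L_f$. The goal is an output $x$ with $\mathbb E\,\mathcal G(x)<\epsilon$, where
$$\mathcal G(x)=L_h\|\mathcal P_{\mathcal X}[x-\nabla H(x)/L_h]-x\|.$$

Our bounds use three quantities:
$$
K=\frac{\kappa^2L_f\Delta}{\epsilon^2},\qquad N=\frac{\sigma^2\kappa^2L_f^2}{\mu^2\epsilon^2},\qquad P=\frac{\Delta}{\epsilon R}.
$$
Up to constants, $K$ is the number of descent steps, $N$ is the sample cost of one lower-level solve, and $P$ is the length of the descent path in units of $R$. We assume $N\ge1$ and $1\le P\le K$ throughout.

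### 3.2 Algorithm Class

**Definition 2.** An oracle call at a point of $\mathcal X\times\mathcal Y$ returns $f$, $\nabla f$, $g$ and a vector $G_g$. This vector is drawn with fresh randomness and satisfies $\mathbb EG_g=\nabla g$ and $\mathbb E\|G_g-\nabla g\|^2\le\sigma^2$.

**Definition 3.** A *randomized algorithm* chooses its queries and its output in $\mathcal X$ as measurable functions of a random seed and the previous responses. It is *zero-respecting* if its queries and output are supported on coordinates where an earlier returned gradient was nonzero.

Complexity means the worst-case number of calls; other computation is not charged. Our algorithms do not use function values, and our lower bounds allow them.

## 4 Upper Bounds

### 4.1 Useful Techniques for Denoising Products

In this subsection $A\in\mathbb R^{d\times d}$ is unknown and symmetric. A call at $z\in[-1,1]^d$ returns $Az$ plus fresh centered noise with second moment at most $\nu^2$. Direct averaging costs $\nu^2/\alpha^2$ calls for each product of accuracy $\alpha$. We show that this cost can be paid once.

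**Proposition 1.** *After $\widetilde O(1+\nu^2/\alpha^2)$ preprocessing calls, each requested product $Av$ can be estimated with $O(\log(1/\delta))$ further calls. For any $k$ adaptively chosen requests, all errors are at most $\alpha\|v\|$ with probability at least $1-(k+1)\delta$.*

The proof uses two lemmas. All lemmas are proved in the appendix. The first spreads a vector over many probes.

**Lemma 1.** *(a) For every $S\ge1$ there are $z_1,\dots,z_S\in\{\pm1\}^d$ such that every $v\in\mathbb R^d$ can be written as*
$$
v=\frac1S\sum_ic_iz_i+e,\qquad |c_i|\le\sqrt2\|v\|,\qquad \|e\|_\infty\le4\sqrt{\log(2d)/S}\,\|v\|.
$$
*(b) Let $V$ be a subspace of dimension at most $k$, and let $M=128k$. There are $z_1,\dots,z_M\in[-1,1]^d$ such that every $v\in V$ equals $\frac1M\sum_ic_iz_i$ with $|c_i|\le4\sqrt{\log(1024dk)}\,\|v\|$.*

The residual $e$ may have a large Euclidean norm, but it can be greatly amplified inside the cube. The remaining difficulty is that adaptive coefficients $c_i$ may align with the stored noise. The second lemma confines this effect to an observable subspace.

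**Lemma 2.** *Fix probes $z_1,\dots,z_M$, and let $Y_i$ be an average of $b$ calls at $z_i$. Repeat the following $h\le M$ times: choose a uniformly random probe and take the difference of two fresh averages of $b$ calls there. Let $W$ be the span of these differences, and set*
$$
Z(A')=\sup_{u\perp W,\ \|u\|\le1}\frac1M\sum_i|\langle u,Y_i-A'z_i\rangle|.
$$
*Then $\mathbb EZ(A)\le5\nu/\sqrt{bh}$.*

We also use the *median rule* of Nemirovski and Yudin (1983). Suppose a majority of candidates lie within $\eta$ of a target. Then any candidate within $2\eta$ of a majority of the candidates lies within $3\eta$ of the target.

**Proof of Proposition 1.** Let $S=2^q$. For $j=0,\dots,q$, apply Lemma 2 with $b=2^j$ and $h=S/2^j$. Call the resulting subspace $V_{j+1}$ and the resulting function $Z_j$. Level $0$ uses the probes of Lemma 1(a). Level $j\ge1$ uses those of Lemma 1(b) for $V_j$, with $k=S/2^{j-1}$.

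The space $V_{q+1}$ has dimension at most one. At level $q+1$, average $S$ calls at a unit vector whose span contains it. Define $Z_{q+1}$ from this single probe, with $W=V_{q+2}=\{0\}$.

Each level costs $O(S)$ calls, and $\mathbb EZ_j(A)\le5\nu/\sqrt S$. Call the pool *good* if every $Z_j(A)$ is at most $\beta=50(q+2)\nu/\sqrt S$. By Markov's inequality, this has probability at least $0.9$.

Choose a symmetric $\hat A$ with $Z_j(\hat A)\le\beta$ for all $j\ge1$, or $\hat A=0$ if there is none. Suppose the pool is good, so that such a matrix exists. Let $D=\hat A-A$, let $\Pi_j$ project onto $V_j$, and put $\Gamma=4\sqrt{\log(1024dS)}$. For $j\ge1$ and unit vectors $v\in V_j$, $u\perp V_{j+1}$, the probes of level $j$ give
$$
|\langle u,Dv\rangle|\le\frac\Gamma M\sum_i|\langle u,Dz_i\rangle|\le2\Gamma\beta.
$$
Since $D$ is symmetric,
$$
\|D\Pi_j\|\le2\Gamma\beta+\|\Pi_{j+1}D\Pi_j\|\le2\Gamma\beta+\|D\Pi_{j+1}\|.
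$$
Iterating yields $\|\Pi_1D\|=\|D\Pi_1\|\le2\Gamma\beta(q+1)$.

Given a request $v$, decompose it by Lemma 1(a). Estimate $Ae$ by rescaling one fresh call at $e/\|e\|_\infty$, or by $0$ if $e=0$. With $Y_i$ the level-$0$ responses, return
$$
\Pi_1\hat Av+(I-\Pi_1)\Big(\frac1S\sum_ic_iY_i+\widehat{Ae}\Big).
$$
Conditionally on any past with a good pool, with probability at least $0.9$ the error is at most
$$
\Big(2\Gamma\beta(q+1)+\sqrt2\beta+13\nu\sqrt{\log(2d)/S}\Big)\|v\|.
$$
This is at most $\alpha\|v\|/3$ for some $S=\widetilde O(1+\nu^2/\alpha^2)$.

Finally, build $O(\log(1/\delta))$ independent pools. By Hoeffding's inequality, at least $80\%$ are good with probability $1-\delta$. On that event, each request is answered accurately by a majority of pools with conditional probability $1-\delta$. Apply the median rule. ∎

### 4.2 Main Result: An Upper Bound on Stochastic Oracle Complexity

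**Theorem 4.1.** *There is a randomized algorithm that achieves $\mathbb E\,\mathcal G(x)<\epsilon$ on every pair in $\mathcal Q$ using*
$$
\widetilde O\Big(\sqrt\kappa\,K+NP^{2/3}+\frac{\sigma^2C^2}{\mu^2R^2\epsilon^2}\Big)
$$
*oracle calls.*

The middle term is (2). The other two are of order $\epsilon^{-2}$. For comparison, Appendix A.4 proves the following.

**Proposition 2.** *For fixed problem parameters, a zero-respecting algorithm achieves $\mathbb E\,\mathcal G(x)<\epsilon$ with $\widetilde O(\epsilon^{-3})$ calls.*

### 4.3 Proof of the Upper Bound

We need a stable linear solver. Inexact iterations of this kind were studied by Golub and Overton (1988).

**Lemma 3.** *Let $\theta\le1/2$, and suppose products $Bv$ are available with error at most $\theta\mu\|v\|$. Then $O(\sqrt\kappa\log(2/\theta))$ products give $B^{-1}c$ with error at most $5\theta\|B^{-1}c\|$.*

**Proof of Theorem 4.1.** Set
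$$
a=\frac{\epsilon}{32\kappa L_f},\qquad\theta=\min\Big\{\frac{a}{\kappa RP^{1/3}},\frac{\epsilon}{112\kappa C}\Big\}\le\frac1{32}.
$$
We first assume that every randomized estimate succeeds.

*Products.* Let $E=\operatorname{diag}(I_m/\kappa,I_n)$ and $A=E\,\nabla^2g\,E$. For $z\in[-1,1]^d$, the points $\pm\kappa REz$ are feasible. The vector
$$\frac{E\,[G_g(\kappa REz)-G_g(-\kappa REz)]}{2\kappa R}$$
is unbiased for $Az$, with $\nu=\sigma/(\kappa R)$. Apply Proposition 1 with $\alpha=\theta\mu$. It supplies products with $B$ to error $\theta\mu\|v\|$, and products with $J$ and $J^\top$ to error $\theta L_g\|v\|$. The preprocessing cost is within the last two terms of the theorem.

*Responses.* An *anchor* is a feasible pair $(\bar x,\bar y)$ together with an estimate $\hat g$ of $\nabla_yg(\bar x;\bar y)$ to error $\mu a/8$. Averaging and the median rule produce $\hat g$ in $\widetilde O(N)$ calls. We have
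$$y^*(x)=\bar y+B^{-1}[J(x-\bar x)-\nabla_yg(\bar x;\bar y)].$$
Evaluate this using the estimated product, $\hat g$ and Lemma 3, and project onto $\mathcal Y$. The error in the bracket changes the exact solution by at most $\theta\kappa\|x-\bar x\|+a/8$. Hence the result $\hat y$ satisfies
$$
\|\hat y-y^*(x)\|\le\frac a4+7\theta\kappa\|x-\bar x\|+5\theta\|\bar y-y^*(\bar x)\|.\tag{3}
$$
To place an anchor at $\bar x$, start from $\bar y=0$ and repeat this procedure with $x=\bar x$. Each time, replace $\bar y$ by $\hat y$ and refresh $\hat g$. By (3), logarithmically many rounds give $\|\bar y-y^*(\bar x)\|\le a$. Afterwards, (3) is at most $a$ whenever $\|x-\bar x\|\le RP^{1/3}/14$. We place a new anchor when the iterate leaves this ball.

*Hypergradients.* Query $\nabla f(x;\hat y)$, apply Lemma 3 to $\nabla_yf$, multiply by $J^\top$, and add $\nabla_xf$. The resulting estimate $\widehat\nabla$ of $\nabla H(x)$ has error at most
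$$2\kappa L_fa+7\theta\kappa C\le\epsilon/8.$$

*Descent.* Starting from $x=0$, compute $x^+=\mathcal P_{\mathcal X}[x-\widehat\nabla/L_h]$. If $L_h\|x^+-x\|\le\epsilon/2$, return $x$, which then satisfies $\mathcal G(x)\le5\epsilon/8$. Otherwise move to $x^+$, for which
$$
H(x^+)-H(x)\le-\frac{L_h}2\|x^+-x\|^2+\frac\epsilon8\|x^+-x\|\le-\frac\epsilon8\|x^+-x\|.
$$
There are therefore at most $32K$ moves, of total length at most $8\Delta/\epsilon=8RP$. They need at most $1+112P^{2/3}$ anchors. Each move costs $\widetilde O(\sqrt\kappa)$ calls and each anchor costs $\widetilde O(N+\sqrt\kappa)$, which gives the stated total.

To handle failed estimates, stop when this budget is exhausted. Since $\mathcal G\le2L_hR\sqrt m$ everywhere, a total failure probability of at most $\epsilon/(8L_hR\sqrt m)$ suffices. This costs only logarithmic factors. ∎

## 5 Lower Bounds

### 5.1 Main Result: Lower Bounds on Stochastic Oracle Complexity

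**Theorem 5.1.** *There is a numerical constant $c_0$ with the following property. Suppose that $N$, $P$, $K/P$ and $\kappa^2C^2/(\epsilon^2P)$ are all at least $c_0$. Then guaranteeing $\mathbb E\,\mathcal G(x)<\epsilon$ on $\mathcal Q$ requires:*

*(a) $\Omega(NP)$ calls for zero-respecting algorithms, in dimension $O(P)$;*

*(b) $\Omega(NP^{2/3})$ calls for all randomized algorithms, in dimension polynomial in $NP$;*

*(c) $\Omega(NP)$ calls for all randomized algorithms, in dimension $\exp(O(NP\log P))$.*

For fixed positive parameters, the hypotheses hold for all small $\epsilon$. Thus (b) matches Theorem 4.1, and (a) matches Proposition 2.

Now take $C^2\ge L_f\Delta$ and $R=c_0\epsilon/(\kappa^2L_f)$, so that $P=K/c_0$. Part (a) becomes
$$\Omega\Big(\frac{L_f^3\Delta\kappa^6\sigma^2}{L_g^2\epsilon^4}\Big).$$
This is Ji's bound with $\kappa^6$ in place of $\kappa^{5/2}$. For these small cubes, the last term of Theorem 4.1 is at least as large, and we claim no separation.

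### 5.2 Proof of the Lower Bounds

**The worst-case instance.** The chain has $T$ switches $s_1,\dots,s_T$. Switch $t$ draws a variable $u$ to a distant waypoint $v_t$. The lower level maps $u$ to $\Theta u$, and the *key* $\Theta v_t$ turns on the next switch. Each key must be learned through the noise.

Fix $\ell\ge r\ge16000$. We call the following data *admissible*:

- vectors $q_1,\dots,q_T\in\{\pm p^{-1/2}\}^p$, with $p\ge64\ell^2/r^2$;
- waypoints $v_0,\dots,v_T\in\{0,\pm r\}^k$, with $\|v_t\|=\ell$ and $\|[v_0\ \cdots\ v_T]\|\le30\ell$;
- a matrix $\Theta$ with $\|\Theta\|\le20/\ell$ and $\|\Theta\|_\infty\le4$, whose keys $\bar w_t=\Theta v_t$ are pairwise at distance at least $5$.

Fix a smooth $\chi$ with $0\le\chi'\le2$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi$ and $\Lambda$ vanish at $-\infty$, and set
$$
\Phi'(\tau)=2\chi(\tau+2)\chi(3-\tau),\qquad\Lambda'(\tau)=6\chi(\tau-1)\chi(2\ell+1-\tau),\qquad\psi(\tau)=\chi(\tau/\ell-1).
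$$
Then $0\le\Phi\le10$ and $0\le\Lambda\le12\ell$. For $s_t\in\mathbb R^p$, define
$$
\omega(s_t)=\sqrt{1+\|s_t\|^2}-1,\qquad\tau_t=2\langle q_t,s_t\rangle-\omega(s_t),\qquad\pi_t(w)=\chi(2-\|w-\bar w_t\|),
$$
with $\tau_{T+1}=0$. The function $\tau_t$ is $3$-Lipschitz, and
$$
\langle q_t,s_t\rangle\le\|s_t\|/2\quad\Longrightarrow\quad\tau_t<1.\tag{4}
$$
Let $\operatorname{hub}$ be the Huber function that vanishes at $0$ and whose gradient is the projection onto the centered ball of radius $2\ell$. Define
$$
\begin{aligned}
F(s,u,w)={}&\sum_{t=1}^T\Big[\omega(s_t)-\Lambda(\tau_t)-\big(\pi_{t-1}(w)+\chi(\tau_{t+1}-1)\big)\Phi(\tau_t)\Big]\\
&+\frac1\ell\Big[\operatorname{hub}(u)-\Big\langle u,\ v_0+\sum_{t=1}^T\psi(\tau_t)(v_t-v_{t-1})\Big\rangle\Big].
\end{aligned}
$$
Finally, let $\bar H(s,u)=F(s,u,\Theta u)$ on the cube $\mathcal Z=[-r,r]^{Tp+k}$.

**Lemma 4.** *There is a numerical $L_0\ge1$ such that, for admissible data, $F$ is $L_0$-smooth and $\|\nabla F\|\le L_0\sqrt T$ on the cube of half-width $4r$. Moreover, $\bar H(0)-\min_{\mathcal Z}\bar H\le16\ell T$.*

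**Lemma 5.** *For admissible data, suppose $z\in\mathcal Z$ satisfies $\langle\nabla\bar H(z),z'-z\rangle\ge-\|z'-z\|/40$ for all $z'\in\mathcal Z$. Then $\tau_T>2\ell$ at $z$.*

Set $\lambda=640L_0\epsilon/(\kappa L_f)$ and $r=\kappa R/(4\lambda)=K/(2560L_0P)$. Write $x=(x_s,x_u)$ and $y=\lambda(s,u,w)$. The instance is
$$
f(x;y)=\frac{L_f\lambda^2}{L_0}F(y/\lambda),\qquad g(x;y)=\frac\mu2\|y\|^2-\frac{L_g}4\big\langle y,(x_s,x_u,\Theta x_u)\big\rangle.\tag{5}
$$

**Validation of the instance.** Assume
$$T\ell/r\le P/2560.\tag{6}$$
We have $\|\nabla^2g\|\le\mu+\sqrt2L_g/4\le L_g$ and $y^*(x)=\frac\kappa4(x_s,x_u,\Theta x_u)\in\mathcal Y$. By Lemma 4, $f$ is $L_f$-smooth, and $\|\nabla f\|\le L_f\lambda\sqrt T\le C$ when $c_0$ is large. With $z=rx/R$,
$$
H(x)=\frac{L_f\lambda^2}{L_0}\bar H(z),\qquad\nabla H(x)=160\epsilon\,\nabla\bar H(z).
$$
The initial gap is at most $2560\epsilon RT\ell/r\le\Delta$. Hence (5) belongs to $\mathcal Q$.

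**A stationary point must finish the chain.** Suppose $\mathcal G(x)\le2\epsilon$, and let $x^+$ be the projected gradient step from $x$. Optimality of the projection and smoothness give
$$\langle\nabla H(x^+),x'-x^+\rangle\ge-4\epsilon\|x'-x^+\|\qquad\text{for all }x'\in\mathcal X.$$
So Lemma 5 applies at $rx^+/R$, which is within $1/2560$ of $rx/R$. Consequently,
$$
\tau_T<1\text{ at }rx/R\quad\Longrightarrow\quad\mathcal G(x)>2\epsilon.\tag{7}
$$

**Chain property.** Obtain $F_t$ from $F$ by replacing $\tau_j$ with $0$ for $j>t$ and $\pi_j$ with $0$ for $j\ge t$. It depends only on $q_1,\dots,q_t$, on $v_0,\dots,v_t$ and on $\bar w_0,\dots,\bar w_{t-1}$. Inspecting the terms shows that $F=F_t$ near every point where
$$
\tau_j<1\ \text{ for all }j>t,\qquad\|w-\bar w_j\|>2\ \text{ for all }t\le j<T.\tag{8}
$$

**Proof of Theorem 5.1.** Let $N_1=\sigma^2/(10\mu\lambda)^2=\Theta(N)$, which is at least $1$ for large $c_0$. In each case we take the largest $T$ allowed by (6).

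*Part (a).* Take $\ell=r$, $p=64$, $k=T+1$, $v_t=re_t$ and $\Theta=(10/r)I$, with coordinates indexed from $0$. Any $q_t$ will do. These data are admissible, and $T=\Theta(P)$.

At a query with $x_u\ne0$, let $i$ be its largest nonzero index. The $w_i$-coordinate of $\nabla_yg$ contains the term $-\frac{L_g}4(\Theta x_u)_i$, of magnitude at most $10\mu\lambda$. The oracle multiplies this term by $N_1\xi$, where $\xi\sim\text{Bernoulli}(1/N_1)$, and is otherwise exact. It is unbiased and has variance at most $\sigma^2$.

Let $\mathcal I_t$ consist of blocks $1,\dots,t$ of $s$ and $x_s$, coordinates $0,\dots,t$ of $u$ and $x_u$, and coordinates $0,\dots,t-1$ of $w$. A query supported on $\mathcal I_t$ satisfies (8), so $\nabla f$ is supported on $\mathcal I_t$. The vector $G_g$ can leave $\mathcal I_t$ only at $w_t$, and only if $\xi=1$.

Reaching block $T$ thus takes $T$ successes. After at most $TN_1/2$ calls, Markov's inequality shows that this block of the output is zero with probability at least $1/2$. By (7), $\mathbb E\,\mathcal G\ge\epsilon$.

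*Parts (b) and (c): the distribution.* Let $Q=T\lfloor N_1\rfloor$. Draw the waypoints independently as follows.

- For (b), take $k=16T$ and $\ell=r\sqrt k$, with $v_t$ uniform on $\{\pm r\}^k$. Then $T=\Theta(P^{2/3})$.
- For (c), take $k=\lceil e^T(T+(3\sqrt T)^Q)\rceil$ and $\ell=r$, with $v_t$ uniform on $\{re_1,\dots,re_k\}$. Then $T=\Theta(P)$.

Let $p=k^4+2Q$, and draw the $q_t$ independently and uniformly. Set $\Theta=10\,\Xi/(\ell\sqrt p)$ for an independent standard Gaussian matrix $\Xi\in\mathbb R^{p\times k}$. The dimensions are as claimed.

The data are admissible with probability at least $14/15-o(1)$, where $o(1)$ tends to zero as $c_0$ grows. Indeed, with probability $1-o(1)$:

- the singular values of $\Xi/\sqrt p$ lie in $[1/2,2]$ (Davidson and Szarek, 2001);
- all entries of $\Xi$ have magnitude at most $p^{1/4}$;
- the waypoints are pairwise at distance at least $\ell$, by Hoeffding's inequality in (b) and distinctness in (c).

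In (c), distinct waypoints are orthogonal. In (b), Gaussian comparison gives $\mathbb E\|[v_0\cdots v_T]\|\le\sqrt{\pi/2}\,r(\sqrt k+\sqrt{T+1})\le2\ell$, and Markov's inequality applies.

The oracle adds $\mathcal N(0,\sigma^2I_p/p)$ to the $w$-block of $\nabla g$. Its response for $g$, including the value, depends on $\Xi$ only through
$$
\Xi^\top w\qquad\text{and}\qquad\Xi\phi+\mathcal N(0,I_p),\qquad\text{where }\phi=\frac{r\,x_u}{R\ell\sqrt{N_1}}.\tag{9}
$$

*An auxiliary run.* Fix an algorithm making $Q$ calls. Divide the calls into phases $t=0,\dots,T-1$ of $\lfloor N_1\rfloor$ calls each, and answer with $F_t$ in place of $F$ during phase $t$. If every query of this run satisfies (8), it coincides with the true run. All probabilities below refer to the auxiliary run.

For $j>t$, the vector $q_j$ is independent of the queries of phase $t$. Likewise, $q_T$ is independent of the output. By (4) and Hoeffding's inequality, each corresponding condition $\tau_j<1$ fails with probability at most $e^{-p/8}$.

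To treat the keys, consider a query in phase $t$. Condition on the algorithm's seed, all $q_j$ and $v_j$, the keys $\bar w_0,\dots,\bar w_{t-1}$, and the earlier observations (9). Each observation is a linear measurement of $\Xi$, possibly with independent Gaussian noise, whose coefficients are determined by the past. The posterior is therefore the same as for fixed measurements.

In a basis adapted to the span of the earlier $w$-queries, at most $Q$ rows of $\Xi$ are known. The other rows are independent Gaussians with a common covariance $\Sigma$. The formula for the best linear predictor gives
$$
v^\top\Sigma v=\min_{c,c'}\Big\|v-\sum_ic_i\phi_i-\sum_{j<t}c'_jv_j\Big\|^2+\|c\|^2.
$$
This decreases as observations accumulate. By Cauchy–Schwarz, every nonzero $\zeta\perp v_0,\dots,v_{t-1}$ gives
$$
v^\top\Sigma v\ge\frac{\langle\zeta,v\rangle^2}{\|\zeta\|^2+\sum_i\langle\phi_i,\zeta\rangle^2}.\tag{10}
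$$

*Each key remains uncertain.* We claim that, with probability at least $1-e^{-T}$,
$$
v_t^\top\Sigma v_t\ge\ell^2/7\quad\text{at the end of phase }t.\tag{11}
$$
Call the queries before phase $t$ *old*. The waypoint $v_t$ is independent of them and of the earlier waypoints.

In (b), $\|\phi_i\|^2\le1/N_1$, so $\sum_{\rm old}\phi_i\phi_i^\top$ has at most $T$ eigenvalues above $1$. Let $\Pi$ project onto the span of the corresponding eigenvectors and $v_0,\dots,v_{t-1}$. Its rank is at most $2T$. For a standard Gaussian vector $\gamma$,
$$
\mathbb Ee^{\|\Pi v_t\|^2/(4r^2)}=\mathbb Ee^{\langle\Pi\gamma,v_t\rangle/(\sqrt2r)}\le\mathbb Ee^{\|\Pi\gamma\|^2/4}\le2^T.
$$
Thus $\zeta=(I-\Pi)v_t$ has $\|\zeta\|^2\ge\ell^2/2$, except with probability $2^Te^{-2T}\le e^{-T}$. The old queries contribute at most $\|\zeta\|^2$ to the denominator of (10), and so do the queries of phase $t$. This gives $v_t^\top\Sigma v_t\ge\ell^2/6$.

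In (c), split $[-1,1]$ into at most $3\sqrt T$ intervals of length at most $T^{-1/2}$. Group the $k$ coordinates according to the intervals containing their values $x_u/R$ in all old queries. There are at most $(3\sqrt T)^Q$ groups. Except with probability $e^{-T}$, the index $i$ of $v_t$ shares its group with another index $i'$, and neither belongs to an earlier waypoint. Take $\zeta=e_i-e_{i'}$. The old queries contribute at most $1$ to the denominator, and the new ones at most $4$. This proves (11).

*Completing the argument.* Whenever $v_j^\top\Sigma v_j\ge\ell^2/7$, the posterior of $\bar w_j$ has variance at least $14/p$ in at least $p/2$ independent directions. By Anderson's inequality and the chi-square lower tail, the next query has $\|w-\bar w_j\|\le2$ with probability at most
$$\mathbb P\big(\chi^2_{\lceil p/2\rceil}\le2p/7\big)\le e^{-\Omega(p)}.$$
By (11) and monotonicity, this variance condition holds for every $j<T$ throughout phases $0,\dots,j$, except with probability $Te^{-T}$.

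A union bound now shows that, with probability at least
$$14/15-o(1)-Te^{-T}-O(QT)e^{-\Omega(p)}\ge1/2,$$
the data are admissible, the two runs coincide, and the output has $\tau_T<1$. By (7), some fixed admissible instance has $\mathbb P(\mathcal G>2\epsilon)\ge1/2$. Hence $Q=\Theta(NT)$ calls do not suffice. ∎

## 6 Conclusion

On hypercubes of fixed width, a noisy quadratic lower level has complexity $\widetilde\Theta(\epsilon^{-8/3})$ in polynomial dimension, while zero-respecting methods need $\widetilde\Theta(\epsilon^{-3})$ calls. The exponent $8/3$ balances one shared pool of probes against fresh anchors along the descent path. We have not determined the exact dependence on dimension between the two regimes, or whether the term involving $C$ in Theorem 4.1 is necessary on very small cubes.

# Appendix

## A Proofs for the Upper Bounds

We use symmetrization and contraction (Ledoux and Talagrand, 1991) in the following form. For independent integrable vectors $X_i$, independent uniform signs $\varepsilon_i$, a bounded set $U$ and either choice of sign,
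$$
\mathbb E\sup_{u\in U}\pm\sum_i\big(|\langle u,X_i\rangle|-\mathbb E|\langle u,X_i\rangle|\big)\le2\,\mathbb E\sup_{u\in U}\Big\langle u,\sum_i\varepsilon_iX_i\Big\rangle.\tag{12}
$$
We also use Khintchine's inequality, $\mathbb E|\langle u,z\rangle|\ge\|u\|/\sqrt2$ for uniform $z\in\{\pm1\}^d$.

### A.1 Proof of Lemma 1

(a) Take independent uniform sign vectors $z_i$, and let $U$ be the unit $\ell_1$ ball. The right side of (12) is at most $2\sqrt{2S\log(2d)}$. Some realization therefore satisfies
$$
\|u\|\le\frac{\sqrt2}S\sum_i|\langle u,z_i\rangle|+4\sqrt{\log(2d)/S}\,\|u\|_1\qquad\text{for all }u.
$$
The right side is the support function of the compact convex set of vectors $\frac1S\sum c_iz_i+e$ with $|c_i|\le\sqrt2$ and $\|e\|_\infty\le4\sqrt{\log(2d)/S}$. That set thus contains the unit ball.

(b) Take independent uniform sign vectors $X_1,\dots,X_M$, and let $U$ be the unit ball of $V$. The right side of (12) is at most $2\sqrt{Mk}=M/(4\sqrt2)$. By Markov's inequality, with probability at least $1/2$,
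$$\frac1M\sum_i|\langle u,X_i\rangle|\ge\frac{\|u\|}{2\sqrt2}\qquad\text{for all }u\in V.$$
By Hoeffding's inequality, with probability at least $3/4$, every $\|\mathcal P_VX_i\|_\infty$ is at most $\gamma=\sqrt{2\log(8dM)}$. Fix a realization with both properties, set $z_i=\mathcal P_VX_i/\gamma$, and compare support functions within $V$. ∎

### A.2 Proof of Lemma 2

Let $\xi_i=Y_i-Az_i$, and let $\zeta_1,\dots,\zeta_h$ be the differences. Jensen's inequality gives
$$\frac1M\sum_i\mathbb E|\langle u,\xi_i\rangle|\le\mathbb E|\langle u,\zeta_1\rangle|$$
for each fixed $u$. Since $\langle u,\zeta_j\rangle=0$ for $u\perp W$,
$$
Z(A)\le\sup_{\|u\|\le1}\frac1M\sum_i\big(|\langle u,\xi_i\rangle|-\mathbb E|\langle u,\xi_i\rangle|\big)+\sup_{\|u\|\le1}\frac1h\sum_j\big(\mathbb E|\langle u,\zeta_j\rangle|-|\langle u,\zeta_j\rangle|\big).
$$
By (12), the expectation is at most $2\nu/\sqrt{bM}+2\sqrt2\nu/\sqrt{bh}\le5\nu/\sqrt{bh}$. ∎

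### A.3 Proof of Lemma 3

Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\eta=(1-\rho)^2/\mu$. Run the heavy-ball iteration
$$
v_0=0,\qquad v_1=\eta c/2,\qquad v_{t+1}=v_t+\rho^2(v_t-v_{t-1})-\eta(Bv_t+\delta_t-c),
$$
where $\|\delta_t\|\le\theta\mu\|v_t\|$ is the product error. The matrix $X=((1+\rho^2)I-\eta B)/(2\rho)$ has spectrum in $[-1,1]$. Put $v^*=B^{-1}c$ and $e_t=v_t-v^*$. In terms of the Chebyshev polynomials $\mathsf T_t,\mathsf U_t$,
$$
e_t=\Big[\rho^t\mathsf T_t(X)+\tfrac{1-\rho^2}2\rho^{t-1}\mathsf U_{t-1}(X)\Big]e_0-\eta\sum_{i=1}^{t-1}\rho^{t-1-i}\mathsf U_{t-1-i}(X)\delta_i.
$$
Using $\|\mathsf T_t(X)\|\le1$ and $\|\mathsf U_t(X)\|\le t+1$, we obtain
$$
\|e_t\|\le\gamma_t\|v^*\|+\theta\max_{i<t}\|v_i\|,\qquad\gamma_t=\rho^t+t(1-\rho)\rho^{t-1}.
$$
Here $\gamma_t=\mathbb P(\mathrm{Bin}(t,1-\rho)\le1)\le\min\{1,2\rho^{\lfloor t/2\rfloor}\}$. Induction gives $\|v_t\|\le4\|v^*\|$. The error is at most $5\theta\|v^*\|$ once $\gamma_t\le\theta$. ∎

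### A.4 Proof of Proposition 2

Keep the outer loop of Theorem 4.1, but compute each product by averaging calls in its own direction and applying the median rule. Together with Lemma 3, this gives $B^{-1}Jv$ or $J^\top B^{-1}v$ to error $\eta$ in $\widetilde O(1+\|v\|^2/\eta^2)$ calls.

We must evaluate two affine maps along paths. The first is $y^*$, along the iterates $x^t$; its estimates $\hat y^t$ are projected onto $\mathcal Y$. The second is $J^\top B^{-1}$, along $\nabla_yf(x^t;\hat y^t)$. Both paths have length $O(1/\epsilon)$, since there are $O(\epsilon^{-2})$ steps and each $\hat y^t$ has error $O(\epsilon)$. Either map can be evaluated from scratch in $\widetilde O(\eta^{-2})$ calls. For the first, use the anchor procedure with $\theta=1/32$ and $\eta$ in place of $a$. For the second, use $\|\nabla_yf\|\le C$.

For each path, keep reference points $\bar p_0,\dots,\bar p_q$ with stored values, where $q=\lceil\log_2(1/\eta)\rceil$. At a new point $p$, process $j=0,\dots,q$ in order. If $\bar p_j$ is unset or $\|p-\bar p_j\|>2^{-j}$, reset it to $p$ and recompute its value. For $j=0$, compute from scratch. Otherwise, add to the value at level $j-1$ the product with $p-\bar p_{j-1}$, whose norm is at most $2^{1-j}$.

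The value at level $j$ has error at most $(j+1)\eta$. Hence level $q$ is accurate enough at $p$ for some $\eta=\Theta(\epsilon/\log(1/\epsilon))$. Level $j$ is reset $O(2^j/\epsilon)$ times, at cost $\widetilde O(4^{-j}\eta^{-2})$ each. The total is $\widetilde O(\epsilon^{-3})$, and failures are handled as before.

Every query is built from returned gradients by linear combinations, block selection and coordinatewise clipping. The algorithm is therefore zero-respecting. ∎

## B Proofs for the Lower Bounds

Differentiation gives $\nabla_{s_t}F=(1+\beta_t)\nabla\omega(s_t)-2\beta_tq_t$, where
$$
\begin{aligned}
\beta_t={}&\Lambda'(\tau_t)+\big(\pi_{t-1}(w)+\chi(\tau_{t+1}-1)\big)\Phi'(\tau_t)\\
&+\mathbf 1_{t>1}\,\chi'(\tau_t-1)\Phi(\tau_{t-1})+\psi'(\tau_t)\langle u,v_t-v_{t-1}\rangle/\ell.
\end{aligned}\tag{13}
$$
Since $\|v_t\|_1=\ell^2/r$, we also have $|\langle u,v_t\rangle|\le\ell^2\|u\|_\infty/r$.

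### B.1 Proof of Lemma 4

On the cube of half-width $4r$, (13) gives $|\beta_t|=O(1)$. The $\pi_t$ have disjoint supports, so $\|\nabla_wF\|\le20$. The matrix with columns $v_t-v_{t-1}$ has norm at most $60\ell$, so $\|\nabla_uF\|\le3+60\sqrt T$. This proves the gradient bound.

The terms $\sum_t\omega(s_t)$ and $\operatorname{hub}(u)/\ell$ are $1$-smooth. View the rest of $F$ as a function of $(\tau,u,w)$. Its Hessian has the following nonzero blocks:

- the $\tau\tau$ block is tridiagonal with $O(1)$ entries;
- the $ww$ and $w\tau$ blocks involve at most one $\pi_t$ and have norm $O(1)$;
- the $u\tau$ block has columns $-\psi'(\tau_t)(v_t-v_{t-1})/\ell$ and norm at most $120/\ell$.

The map $s\mapsto\tau$ has a block diagonal Jacobian of norm at most $3$. Its second derivatives contribute the diagonal blocks $\beta_t\nabla^2\omega(s_t)$, each of norm $O(1)$. This proves smoothness.

Finally, $\bar H(0)\le0$, while on $\mathcal Z$,
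$$\bar H\ge-T(12\ell+20)-\ell-2\ell T\ge-16\ell T.\qquad∎$$

### B.2 Proof of Lemma 5

On $\mathcal Z$, the last term of (13) is at least $-4$. It vanishes unless $\tau_t\in[\ell,2\ell]$, where $\Lambda'=6$. Hence $\beta_t\ge0$ everywhere, and $\beta_t\ge2$ for $\tau_t\in[2,2\ell]$.

Call switch $t$ *triggered* if $\pi_{t-1}(\Theta u)=1$ or $\tau_{t+1}\ge2$. A triggered switch has $\beta_t\ge2$ on the whole range $\tau_t\in[-1,2\ell]$. Convexity of $\omega$ and $\|\nabla\omega\|\le1$ give
$$
\langle\nabla_{s_t}\bar H,s_t\rangle\ge\omega(s_t)-\beta_t\tau_t,\qquad\langle\nabla_{s_t}\bar H,q_t\rangle\le1-\beta_t.\tag{14}
$$
We test the hypothesis by changing one block of $z$ at a time.

Suppose $\tau_t\le-1$. Then $\|s_t\|\ge1/3$, so $\omega(s_t)\ge\|s_t\|/7$. By (14), replacing $s_t$ with $0$ violates the hypothesis.

Suppose next that $\beta_t\ge2$ and $\tau_t\le2\ell$. The block $8\ell q_t$ is feasible because $p\ge64\ell^2/r^2$. By (14),
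$$
\langle\nabla_{s_t}\bar H,8\ell q_t-s_t\rangle\le8\ell-6\ell\beta_t-\omega(s_t)\le-3\ell-\|s_t\|\le-\tfrac38\|8\ell q_t-s_t\|.
$$
The left side is strictly negative, so this also violates the hypothesis.

Every switch is therefore either *off*, with $-1<\tau_t<2$, or *on*, with $\tau_t>2\ell$. Every triggered switch is on. Since a switch that is on triggers its predecessor, the switches that are on form a prefix $\{1,\dots,j\}$, possibly empty.

The waypoint sum in $F$ now telescopes:
$$
\nabla_u\bar H=\frac{\nabla\operatorname{hub}(u)-v_j}{\ell}+\Theta^\top\nabla_wF,\qquad\|\Theta^\top\nabla_wF\|\le\frac{400}\ell\le\frac1{40}.
$$
The map $\nabla\operatorname{hub}$ is monotone and is the identity within distance $\ell$ of $v_j$. Thus
$$\langle\nabla\operatorname{hub}(u)-v_j,u-v_j\rangle\ge\min\{\|u-v_j\|,\ell\}\,\|u-v_j\|.$$
Testing with $v_j$ in place of $u$ gives $\|u-v_j\|\le\ell/20$. It follows that $\|\Theta u-\bar w_j\|\le1$, and so $\pi_j(\Theta u)=1$. If $j<T$, switch $j+1$ would be triggered and off, which is impossible. Hence $j=T$. ∎
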